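\documentclass{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pos}{\mathbb P^{\mathrm{os}}}
\newcommand{\Prct}{\mathbb P^{\mathrm{rct}}}
\newcommand{\X}{\mathcal X}
\newcommand{\GLB}{\hat\Gamma_{\mathrm{LB}}}
\newcommand{\Gs}{\Gamma_\sharp}
\newcommand{\one}{\mathbf 1}

\title{Four at a time: A sharp finite-sample lower bound\\ for confounding strength using randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized trial can show that an observational study suffers from at least a certain amount of unobserved confounding. Existing guarantees of this kind are asymptotic, and they require sensitivity bounds to be estimated at a parametric rate. We avoid this estimation step by matching units across the two studies. First, we construct a test for confounding above a strength $\Gamma$ that is valid at all sample sizes. It assumes regularity of the outcomes alone, which is automatic for discrete covariates. Then, we show that the resulting lower confidence bound attains, in the limit, the largest value that the two studies can certify. Finally, we determine the smallest violation that any test can detect when $\Gamma>1$. With $n$ trial units, $N\ge n$ observational units and $s$-H\"older outcomes in dimension $d$, it has order $\max\{n^{-1/2},(nN^3)^{-s/(2s+3d)}\}$ whenever $s\le1$ or $s\ge d/2$, and our test attains this rate.
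\end{abstract}

\section{Introduction}
After a treatment is approved, most new evidence about it comes from routine care. Such evidence may be biased by confounders that nobody recorded. Sensitivity analysis describes what confounding of a given strength could do, but it cannot say how strong the confounding is.

De Bartolomeis, Abad, Donhauser and Yang \cite{DB1} showed that a randomized trial gives a partial answer. They test the hypothesis $H_0(\Gamma)$ that the true confounding strength $\Gamma^\star$ is at most $\Gamma$, and they invert the test to bound $\Gamma^\star$ from below. For a trial of size $n$ and an observational study of size $N$, their main result (Proposition~1) proves asymptotic validity in two cases. In the first, $n/N\to0$ and the conditional sensitivity bounds are estimated with $L^2$ error $O_{\PP}(N^{-1/2})$. In the second, $n\asymp N$, the importance weights between the studies are available, and the average sensitivity bounds have $\sqrt N$-asymptotically normal estimators.

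These conditions are demanding. The first cannot hold uniformly over a H\"older ball \cite{Stone}, and the second is hard to secure when treatment choice and trial participation are irregular. Moreover, biases of opposite signs cancel in the test, and it is not known how much power a valid test can have. Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:test}, we give a test of $H_0(\Gamma)$ that has level $\alpha$ for every $n$ and $N$. Both sets of conditions above are replaced by regularity of the outcomes. The propensity score and the importance weights may be unknown, discontinuous and arbitrarily extreme.
\item In Section~\ref{sec:lb}, we obtain a lower bound with finite-sample coverage. In the limit it reaches a threshold $\Gs$ that no valid procedure can exceed on the common population of the studies. The bound of \cite{DB1} can remain at $1$ while $\Gs$ is arbitrarily large.
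\item In Section~\ref{sec:power}, we prove matching upper and lower bounds on the detectable violation, with no logarithmic gap. For $\Gamma>1$, the rate is governed by the number of \emph{quadruples} that consist of one trial unit and three nearby observational units.
\end{itemize}

\subsection{Related work}
The closest follow-up to \cite{DB1} is the kernel test of \cite{DB2}, which extends \cite{Hussain} and detects violations in subgroups. Its validity theorem still assumes $n/N\to0$ and a parametric $L^2$ rate, and it also needs a correctly specified function class. Fawkes et al.\ \cite{Fawkes} treat the observational estimate as fixed and show that, without smoothness, confounding strength has no nontrivial upper confidence bound. To our knowledge, neither a finite-sample test of $H_0(\Gamma)$ with unrestricted propensity score nor the minimax rate for this problem was available.

We borrow several ideas. The sharp sensitivity bounds and their quantile-loss form are due to \cite{DG,DGK,Tan24}. Scanning over subgroups is standard for moment inequalities \cite{AS}, and adding a worst-case bias to a critical value is standard in honest inference \cite{AK}. Statistics built from observations that share a cell appear in conditional independence testing \cite{CDKS,NBW} and in the estimation of homogeneous effects \cite{Zeng}. Polynomial corrections to matching appear in \cite{HM,HL}. Our impossibility result uses moment matching \cite{LNS,WY}, as do \cite{Zeng} for average effects and \cite{AP} for variance estimation under rough designs. The new ingredients are a matched score for $H_0(\Gamma)$ and a proof that groups of fewer than four units can carry no information about this hypothesis.

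\section{Setting and notation}
We use the setting of \cite{DB1}. Each study has a distribution over covariates $X$ in a Borel set $\X\subseteq\mathbb R^d$, an unobserved vector $U$, potential outcomes $Y(0),Y(1)\in[0,1]$ and a treatment $T\in\{0,1\}$. Given $(X,U)$, the potential outcomes are independent of $T$ and have the same law in both studies. We call such a pair of distributions a \emph{model}. With $Y=Y(T)$, we observe independent i.i.d.\ samples of $(X,T,Y)$, of size $n$ from $\Prct$ and of size $N$ from $\Pos$.

In the observational study, let $e(x)\in(0,1)$ be the propensity score and $\tau(x)=\E[Y(1)-Y(0)\mid X=x]$. Let $F_t(\cdot\mid x)$ and $m_t(x)$ be the distribution function and the mean of $Y$ given $X=x$, $T=t$. The first three assumptions come from \cite{DB1}.

\begin{assumption}[Transportability]\label{a1}
The conditional average treatment effect in the trial is also $\tau$.
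\end{assumption}
\begin{assumption}[Internal validity]\label{a2}
In the trial, $T$ is independent of $(X,U)$ and equals one with known probability $\pi\in(0,1)$.
\end{assumption}
\begin{assumption}[Support inclusion]\label{a3}
$\Prct_X$ has a density $w$ with respect to $\Pos_X$.
\end{assumption}
We state support inclusion as absolute continuity so that almost sure statements pass from the observational study to the trial. The density $w$ is unknown.

To describe outcome regularity, fix a Borel function $\rho:\X^2\to[0,\infty)$ with $\rho(x,x)=0$, and a $D$-dimensional space $\mathcal P$ of Borel functions that contains the constants. Both are known. Call $f$ \emph{regular} if, for every $x$, some $P\in\mathcal P$ satisfies $|f-P|\le\rho(x,\cdot)$. The \emph{diameter} of a set is the supremum of $\rho$ over pairs of its points.

\begin{assumption}[Outcome regularity]\label{a4}
The function $\tau$ is regular, and so is $x\mapsto\int\varphi(y)\,dF_t(y\mid x)$ for $t=0,1$ and every $1$-Lipschitz $\varphi$.
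\end{assumption}
For binary outcomes, this concerns only $\tau$, $m_0$ and $m_1$. There are three main examples.
\begin{itemize}
\item \emph{Discrete covariates.} $\X$ is countable, $D=1$ and $\rho(x,x')=2\cdot\one\{x\ne x'\}$. The assumption always holds.
\item \emph{H\"older outcomes.} $\X=[0,1]^d$, $\rho(x,x')=L\|x-x'\|_\infty^s$ with $L,s>0$, and $\mathcal P$ consists of the polynomials of degree less than $s$.
\item \emph{Linear outcome models.} $\rho=0$ and $\mathcal P$ is spanned by known features.
\end{itemize}
We speak of the \emph{Lipschitz case} when $D=1$ and $\rho$ is a metric. It includes the first example, and the second when $s\le1$.

\subsection{Sensitivity analysis}
For $\Gamma\ge1$, the hypothesis $H_0(\Gamma)$ is the marginal sensitivity model \cite{Tan06}: in the observational study,
\[
\frac1\Gamma\le\frac{\PP(T=1\mid X,U)}{\PP(T=0\mid X,U)}\Big/\frac{e(X)}{1-e(X)}\le\Gamma\quad\text{a.s.}
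\]
The true strength $\Gamma^\star$ is the infimum of the $\Gamma$ for which this holds. Put $\psi_\Gamma(v)=\min\{(1-1/\Gamma)v,(\Gamma-1)(1-v)\}$. Suppressing $x$ and integrating over $y\in[0,1]$, define
\begin{align*}
\mu^+_\Gamma&=m_1-m_0+(1-e)\textstyle\int\psi_\Gamma(F_1)+e\int\psi_\Gamma(1-F_0),\\
\mu^-_\Gamma&=m_1-m_0-(1-e)\textstyle\int\psi_\Gamma(1-F_1)-e\int\psi_\Gamma(F_0).
\end{align*}
Replacing $Y$ by $1-Y$ turns $(\tau,\mu^+_\Gamma)$ into $(-\tau,-\mu^-_\Gamma)$, so we mostly discuss the upper bound. The next lemma restates the known sharpness of these bounds \cite{DG,DGK}. Appendix~\ref{ap:sharp} proves it in our setting.

\begin{lemma}\label{lem:sharp}
Under $H_0(\Gamma)$, we have $\mu^-_\Gamma\le\tau\le\mu^+_\Gamma$ almost everywhere under $\Pos_X$. Conversely, suppose that $\Pos$ and a function $\tau$ satisfy these inequalities, and that $\Prct$ is the law of a randomized trial with conditional effect $\tau$. Then some model satisfying $H_0(\Gamma)$ has these observed laws and has conditional effect $\tau$ in both studies.
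\end{lemma}

The natural target for a lower bound is therefore
\[
\Gs=\inf\{\Gamma\ge1:\ \mu^-_\Gamma\le\tau\le\mu^+_\Gamma\quad\Prct_X\text{-a.e.}\}\le\Gamma^\star .
\]
The test of \cite{DB1} checks only the average of these inequalities. For example, take binary outcomes and two equally likely strata, with $e=m_0=m_1=1/2$ and $\tau=\pm(1-1/\Gamma_0)/2$. The averaged inequalities hold at $\Gamma=1$, whereas $\Gs=\Gamma_0$.

\section{Methodology}
We first write the upper bound in a form that is linear in the outcome laws. Let $W=Y$ for treated units and $W=1-Y$ for controls, and let $G_t(\cdot\mid x)$ be the distribution function of $W$ given $X=x$, $T=t$ under $\Pos$. Put $\ell_\Gamma(z)=(\Gamma-1)z_++(1-1/\Gamma)(-z)_+$. If $W\sim G$ and $q\in[0,1]$, then
\begin{equation}\label{eq:loss}
\E\,\ell_\Gamma(W-q)=\int_0^q(1-1/\Gamma)G(y)\,dy+\int_q^1(\Gamma-1)(1-G(y))\,dy .
\end{equation}
The minimum over $q$ is $\int\psi_\Gamma(G)$, and it is attained at the $\Gamma/(1+\Gamma)$-quantile. For thresholds $q=(q_0,q_1)\in[0,1]^2$, define
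\[
\Delta_\Gamma(x;q)=\tau(x)+1-\sum_{t=0}^1\int\big[y+\Pos(T\ne t\mid X=x)\,\ell_\Gamma(y-q_t)\big]\,dG_t(y\mid x).
\]
It follows that
\begin{equation}\label{eq:dual}
\max_q\Delta_\Gamma(x;q)=\tau(x)-\mu^+_\Gamma(x).
\end{equation}
Four units located at $x$ give an unbiased estimate of $\Delta_\Gamma(x;q)$. A trial unit supplies $\tau$, and a treated unit and a control supply the two outcome laws. The fourth is an observational unit, the \emph{anchor}, whose treatment stands in for the propensity score.

\subsection{A statistical test for $H_0(\Gamma)$}\label{sec:test}
\paragraph{Inexact matches} We say that points $x_1,\dots,x_J$ \emph{reproduce} $x$ if there are weights $\lambda_i$ with
\[
\sum_i|\lambda_i|\le D,\qquad\sum_i\lambda_iP(x_i)=P(x)\quad\text{for all }P\in\mathcal P.
\]
We use the weights of least Euclidean norm. They sum to one. If all the points lie in a set of diameter at most $r$, then every regular $f$ satisfies
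\begin{equation}\label{eq:interp}
\Big|\sum_i\lambda_if(x_i)-f(x)\Big|\le Dr .
\end{equation}
When $D=1$, any single point reproduces any other.

\paragraph{Probes} A \emph{probe} consists of a sign, finitely many disjoint Borel cells of diameter at most $r$, a group size $J$, a weight $\omega>0$ and a pilot rule. The pilot rule is any measurable procedure that turns held-out data into a set of \emph{eligible} covariate values and thresholds $q(x,\Gamma)\in[0,1]^2$. Before seeing the data, we fix a finite or countable family of probes whose weights sum to at most one.

\begin{algo}[Matched test]\label{alg}
Split the observational study into four folds of size $\lfloor N/4\rfloor$: a pilot fold, an anchor fold and two donor folds. For each probe, proceed as follows.
\begin{enumerate}
\item If the sign is negative, replace $Y$ by $1-Y$. Apply the pilot rule to the pilot fold.
\item In each cell, make four lists in index order: the units of the anchor fold, the trial units, the treated units of the first donor fold, and the controls of the second.
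\item Form disjoint matched sets until a list runs out. Each takes the next anchor and groups $I_{\rm rct},I_1,I_0$ of the next $J$ units from the other lists.
\item Retain a set if the covariate $x$ of its anchor is eligible and all three groups reproduce $x$. With $S$ the treatment of the anchor, its score is
\[
Z_\Gamma=\sum_{i\in I_{\rm rct}}\lambda_iY_i\Big(\frac{T_i}\pi-\frac{1-T_i}{1-\pi}\Big)+1-\sum_{t=0}^1\sum_{i\in I_t}\lambda_i\big[W_i+\one\{S\ne t\}\,\ell_\Gamma(W_i-q_t(x,\Gamma))\big].
\]
\end{enumerate}
Output $\hat\phi(\Gamma)=1$ if some probe retains $M\ge1$ sets whose average score satisfies
\begin{equation}\label{eq:crit}
\bar Z_\Gamma>D(2+\Gamma)r+DB_\Gamma\sqrt{\frac{\log(1/(\alpha\omega))}{2M}},\qquad B_\Gamma=\frac1{\pi(1-\pi)}+1+\Gamma .
\end{equation}
Otherwise, output $\hat\phi(\Gamma)=0$.
\end{algo}

Let $\mathcal G$ be generated by all covariates and by the treatments in the pilot and donor folds. Let $\mathcal H$ also include the pilot outcomes.

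\begin{lemma}\label{lem:score}
Under Assumptions~\ref{a1}--\ref{a4}, the scores of a probe are independent given $\mathcal H$. Each lies in an interval of length $DB_\Gamma$ and satisfies
\[
\big|\E[Z_\Gamma\mid\mathcal H]-\Delta_\Gamma(x;q(x,\Gamma))\big|\le D(2+\Gamma)r .
\]
\end{lemma}
\begin{proof}
The retained sets, their weights and their thresholds are $\mathcal H$-measurable, and the sets are disjoint. This gives independence. A weighted group sum of numbers from an interval lies in the concentric interval that is $D$ times as long. The trial terms range over an interval of length $1/(\pi(1-\pi))$. The bracket lies in $[0,\Gamma]$ for one arm and in $[0,1]$ for the other. This gives the range.

Given $\mathcal H$, the variable $S$ is Bernoulli$(e(x))$ and independent of the donor outcomes. Averaging over $S$ turns the bracket of arm $t$ into the integrand in $\Delta_\Gamma(x;q)$. The Lipschitz constants of the two integrands sum to at most $1+\Gamma$. The trial terms have means $\tau(X_i)$. Now apply \eqref{eq:interp} to each group.
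\end{proof}

\begin{theorem}[Validity of the test]\label{thm:valid}
Under Assumptions~\ref{a1}--\ref{a4} and $H_0(\Gamma)$, we have $\PP(\hat\phi(\Gamma)=1)\le\alpha$ for all $n$ and $N$ and every family of probes.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sharp} and \eqref{eq:dual}, almost surely $\Delta_\Gamma(x;q)\le0$ at every anchor, for all $q$ and both signs. By Lemma~\ref{lem:score} and Hoeffding's inequality given $\mathcal H$, a probe satisfies \eqref{eq:crit} with probability at most $\alpha\omega$. Sum over the probes.
\end{proof}

Matching reweights the population in an unknown way. This does no harm, because the null hypothesis constrains every covariate value. Likewise, a poor pilot rule can reduce power but cannot affect validity.

\subsection{A sharp lower bound on unobserved confounding strength}\label{sec:lb}
As in \cite{DB1}, we invert the test:
\[
\GLB=\inf\{\Gamma\in\mathbb Q\cap[1,\infty):\hat\phi(\Gamma)=0\}.
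\]
Take nested countable partitions of $\X$ that generate the Borel sets, such that the diameter of the cell containing any given point tends to zero. Singletons or dyadic cubes serve in our three examples. Call a family of probes \emph{rich} if it contains a single-cell probe for each of these cells of finite diameter, each sign and each constant $q\in(\mathbb Q\cap[0,1])^2$. In these probes, $r$ is the diameter of the cell, $J=12D$, all points are eligible, and the weight does not depend on the sample sizes.

\begin{theorem}[Coverage and sharpness]\label{thm:lb}
Let Assumptions~\ref{a1}--\ref{a4} hold.

(i) For all $n$ and $N$, $\PP(\GLB\le\Gamma^\star)\ge1-\alpha$.

(ii) If the family is rich, then $\PP(\GLB\ge\Gamma)\to1$ for every $\Gamma<\Gs$, as $n,N\to\infty$ at any relative speed.

(iii) Suppose that $\Prct_X$ and $\Pos_X$ have the same null sets. Then any statistic $\hat\Gamma$ that has property (i) in all models obeying Assumptions~\ref{a1}--\ref{a4} satisfies $\PP(\hat\Gamma\le\Gs)\ge1-\alpha$.
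\end{theorem}
\begin{proof}
For rational $\Gamma>\Gamma^\star$, Theorem~\ref{thm:valid} gives $\PP(\GLB>\Gamma)\le\PP(\hat\phi(\Gamma)=1)\le\alpha$. Letting $\Gamma\downarrow\Gamma^\star$ proves (i). For (iii), we may assume $\Gs<\infty$. By continuity in $\Gamma$, the sensitivity bounds hold at $\Gs$ almost everywhere. Lemma~\ref{lem:sharp} then gives a model with the same observed laws, the same $\tau$ and strength at most $\Gs$. Apply the coverage property in that model. We prove (ii) in Appendix~\ref{ap:cons}.
\end{proof}

\section{Power and optimality}\label{sec:power}
We now fix $\Gamma>1$ and take $n\le N$, which covers both regimes of \cite{DB1} up to constants. We consider a violation of size $\delta$ on a Borel subgroup $A\subseteq\X$:
\begin{equation}\label{eq:alt}
\tau\ge\mu^+_\Gamma+\delta\qquad\Pos_X\text{-a.e. on }A .
\end{equation}
Downward violations are symmetric. The size $\delta$ also measures the excess confounding strength. Indeed, suppose that the conditional outcome variances are at least $v>0$. Since $\int\min(F_t,1-F_t)$ is the mean absolute deviation from a median, it is at least $v$. Hence, for $\Gamma'\ge\Gamma$,
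\begin{equation}\label{eq:scale}
v\,(1/\Gamma-1/\Gamma')\le\mu^+_{\Gamma'}-\mu^+_\Gamma\le\Gamma'-\Gamma .
\end{equation}

\subsection{Power of the test}
The next two assumptions are used only for power.
\begin{assumption}[Overlap]\label{a5}
For some $\eta>0$, we have $\eta\le e\le1-\eta$ and $\eta\le w\le1/\eta$ almost everywhere on $A$.
\end{assumption}
\begin{assumption}[Learnable quantiles]\label{a6}
Each function $F_t(y\mid\cdot)$ is regular. Moreover, for $x\in A$, $t\in\{0,1\}$, $\gamma\in\{1/(1+\Gamma),\Gamma/(1+\Gamma)\}$ and $u>0$,
\[
\operatorname{Leb}\{y\in[0,1]:|F_t(y\mid x)-\gamma|\le u\}\le\kappa u .
\]
\end{assumption}
The displayed condition holds for outcome densities bounded below, and for binary outcomes whose means stay away from the two values of $\gamma$. Write $p=\Pos_X(A)$, and let $K(r)$ be the least number of Borel cells of diameter at most $r$ that partition $A$.

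\begin{theorem}[Power]\label{thm:power}
Let $\beta\in(0,1)$. There is a constant $C=C(\Gamma,\pi,D,\eta,\kappa,\alpha,\beta)$ with the following property. Suppose that Assumptions~\ref{a1}--\ref{a6} and \eqref{eq:alt} hold. Let $r,\omega\in(0,1]$ satisfy
\begin{equation}\label{eq:pilot}
\delta\ge Cr,\qquad pN\ge CK(\sqrt r)/r,
\end{equation}
and assume one of the following:

(i) we are in the Lipschitz case, and $\delta^2pn\min\{1,pN/K(r)\}^3\ge C\log(2/\omega)$;

(ii) $\delta^2pn\ge C\log(2/\omega)$ and $pn\ge CK(r)$.

\noindent If the family gives weight $\omega$ to the probe constructed for $(A,r)$ in Appendix~\ref{ap:power}, then
\[
\PP\big(\hat\phi(\Gamma)=1\text{ and }\GLB\ge\Gamma\big)\ge1-\beta .
\]
If a known constant $q$ attains the maximum in \eqref{eq:dual} throughout $A$, then Assumption~\ref{a6} and the second condition in \eqref{eq:pilot} can be dropped.
\end{theorem}
The last statement applies to \emph{rare binary outcomes}, meaning $m_0,m_1\le1/(1+\Gamma)$, with $(q_0,q_1)=(1,0)$. The dependence on $\omega$ shows that searching over many subgroups costs only the logarithm of their number.

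\subsection{A limit for all tests}
Call points $x_1,\dots,x_K$ \emph{$h$-free} if any values in $[-h,h]$ prescribed at them extend to a regular function $\X\to[-h,h]$. In the Lipschitz case, $2h$-separated points are $h$-free, by Lipschitz extension and truncation. In the H\"older case, disjoint bumps give at least a constant times $h^{-d/s}$ points that are $h$-free, for $h\le1$.

\begin{theorem}[Impossibility]\label{thm:imp}
Let $\Gamma>1$ and $\varepsilon\in(0,1)$. There is $c=c(\Gamma,\pi,\varepsilon)>0$ with the following property. Suppose that $0<\delta\le c$, that some $K$ points are $(\delta/c)$-free, and that
\[
\delta^2n\min\{1,N/K\}^3\le c .
\]
Consider the models with rare binary outcomes that satisfy Assumptions~\ref{a1}--\ref{a6} with $A=\X$, $\eta=1/4$ and $\kappa=2(1+\Gamma)$. Every test of $H_0(\Gamma)$ with level $\alpha$ in this class has power at most $\alpha+\varepsilon$ against some model in the class with $\tau=\mu^+_\Gamma+\delta$ almost everywhere.
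\end{theorem}
The proof is in Appendix~\ref{ap:imp}. These alternatives also violate the averaged bound tested in \cite{DB1} by $\delta$. By \eqref{eq:scale} they have $\Gs\ge\Gamma+\delta$, so the theorem limits the accuracy of every lower confidence bound as well.

Fix $\alpha+\beta<1$, $\eta\le1/4$ and $\kappa\ge2(1+\Gamma)$. The \emph{minimax separation} is the infimum of the $\delta$ for which some test has level $\alpha$ under Assumptions~\ref{a1}--\ref{a4}, and power at least $1-\beta$ under Assumptions~\ref{a1}--\ref{a6} and \eqref{eq:alt} with $A=\X$.

\begin{corollary}[Minimax rates]\label{cor}
Let $\Gamma>1$ and $n\le N$. Up to constant factors, the minimax separation is as follows, and Algorithm~\ref{alg} attains it.

(i) For H\"older outcomes with $s\le1$ or $s\ge d/2$, it is
\[
\delta_\star=\max\big\{n^{-1/2},\ (nN^3)^{-s/(2s+3d)}\big\}.
\]
The lower bound of order $\delta_\star$ holds for every $s>0$.

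(ii) For $K$ strata and rare binary outcomes, it is $\min\big\{1,\ n^{-1/2}\max(1,K/N)^{3/2}\big\}$.
\end{corollary}

\paragraph{How large should the observational study be?} For $s\le1$, the rate $n^{-1/2}$ is attainable exactly when $N\gtrsim n^{d/(2s)}$. For $n\asymp N$ and arbitrary $s$, it is attainable exactly when $s\ge d/2$. With $K$ strata and a large trial, a fixed violation is detectable as long as $K\ll Nn^{1/3}$. By comparison, even the covariate-adjusted average effect cannot be estimated consistently from the observational study once $K\gtrsim N\log N$ \cite{Zeng}.

\paragraph{One procedure suffices} Give weight $1/4$ to the rate-optimal probe of each sign, and spread the remaining weight over a rich family. The resulting procedure is valid in finite samples, asymptotically sharp and rate-optimal at once.

\section{Discussion and future work}
For discrete covariates, our validity and sharpness results use only the three causal assumptions of \cite{DB1}. For continuous covariates, Assumption~\ref{a4} neither implies nor follows from the conditions on estimators in that paper. It requires a known smoothness constant, although a slowly increasing choice of $L$ gives validity for all large samples. As in \cite{DB1}, a failure of transportability may be mistaken for confounding.

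Several questions remain. We have not determined the minimax rate for $1<s<d/2$, or when Assumption~\ref{a6} fails. Our rate optimality concerns violations that hold throughout the population, and sparse violations may have other rates. Finally, we have not optimized constants or run experiments. Variance-adaptive critical values and reuse of the folds should improve power in practice.

\begin{thebibliography}{99}\small
\bibitem{AS} D. Andrews and X. Shi. Inference based on conditional moment inequalities. \emph{Econometrica}, 2013.
\bibitem{AK} T. Armstrong and M. Koles\'ar. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica}, 2021.
\bibitem{AP} P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem{AwK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
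\bibitem{CDKS} C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing conditional independence of discrete distributions. \emph{STOC}, 2018.
\bibitem{DB1} P. De Bartolomeis, J. Abad, K. Donhauser and F. Yang. Hidden yet quantifiable: A lower bound for confounding strength using randomized trials. \emph{AISTATS}, 2024. arXiv:2312.03871.
\bibitem{DB2} P. De Bartolomeis, J. Abad, K. Donhauser and F. Yang. Detecting critical treatment effect bias in small subgroups. \emph{UAI}, 2024. arXiv:2404.18905.
\bibitem{DG} J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{JASA}, 2023.
\bibitem{DGK} J. Dorn, K. Guo and N. Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449, 2021.
\bibitem{Fawkes} J. Fawkes, M. O'Riordan, A. Vlontzos, O. Corcoll and C. Gilligan-Lee. The hardness of validating observational studies with experimental data. \emph{AISTATS}, 2025.
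\bibitem{HM} H. Holzmann and A. Meister. Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. Preprint, 2024.
\bibitem{HL} Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
\bibitem{Hussain} Z. Hussain, M.-C. Shih, M. Oberst, I. Demirel and D. Sontag. Falsification of internal and external validity in observational studies via conditional moment restrictions. \emph{AISTATS}, 2023.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Relat. Fields}, 1999.
\bibitem{NBW} M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. \emph{Ann. Statist.}, 2021.
\bibitem{Stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 1982.
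\bibitem{Tan06} Z. Tan. A distributional approach for causal inference using propensity scores. \emph{JASA}, 2006.
\bibitem{Tan24} Z. Tan. Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation. arXiv:2209.11383, 2022.
\bibitem{WY} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{Zeng} Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
\end{thebibliography}

\appendix
\section{Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:sharp}}\label{ap:sharp}
Condition on $X=x$, and put $W(1)=Y(1)$ and $W(0)=1-Y(0)$. By Bayes' rule, $H_0(\Gamma)$ says that the laws of $U$ in the two arms have a likelihood ratio in $[1/\Gamma,\Gamma]$. Hence the law of $W(t)$ given $T\ne t$ has a density $\xi\in[1/\Gamma,\Gamma]$ with respect to $G_t$. For any $q_t$,
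\[
\E[W(t)\mid T\ne t]-\E[W(t)\mid T=t]=\int(\xi(y)-1)(y-q_t)\,dG_t(y)\le\int\ell_\Gamma(y-q_t)\,dG_t(y).
\]
Since $\tau+1=\sum_t\E W(t)$, we get $\Delta_\Gamma(x;q)\le0$. Thus $\tau\le\mu^+_\Gamma$ by \eqref{eq:dual}, and the lower bound follows by reflection.

For the converse, consider $x$ with $\tau\ge m_1-m_0$; the other points are handled by reflection. By continuity, there is a smallest $\Gamma_x\in[1,\Gamma]$ with $\mu^+_{\Gamma_x}=\tau$. Let $V$ be uniform on $[0,1]$ given $T=1$. Given $T=0$, let it have distribution function $H(v)=v-\psi_{\Gamma_x}(v)$, whose density lies in $[1/\Gamma,\Gamma]$. Set
\[
Y(1)=F_1^{-1}(V),\qquad Y(0)=F_0^{-1}(H(V)),\qquad U=(Y(0),Y(1)).
\]
This reproduces $\Pos$. It satisfies $H_0(\Gamma)$ because $U$ is a function of $V$ given $x$. The law of $Y(1)$ given $T=0$ is $H(F_1)$, and the law of $Y(0)$ given $T=1$ is $H^{-1}(F_0)$, where $H^{-1}(v)=v+\psi_{\Gamma_x}(1-v)$. Integrating shows that the conditional effect is $\mu^+_{\Gamma_x}=\tau$. In the trial, couple the two conditional outcome laws independently and again put $U=(Y(0),Y(1))$. The law of the potential outcomes given $(X,U)$ is then the same in both studies. \qed

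\subsection{Auxiliary lemmas}
The first lemma uses the maximum-volume argument behind barycentric spanners \cite{AwK}. The second is a standard maximal inequality.

\begin{lemma}\label{lem:rep}
Let $X_0\sim Q$ be independent of $X_1,\dots,X_J$, which are i.i.d.\ from a law $Q'\ge aQ$ with $a\in(0,1]$. Then $X_1,\dots,X_J$ fail to reproduce $X_0$ with probability at most $D/(a(J+1))$.
\end{lemma}
\begin{proof}
Suppose first that $Q'=Q$. Represent each point by the values of a basis of $\mathcal P$. Among the $J+1$ resulting vectors, choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of these with coefficients in $[-1,1]$. So at most $D$ points are not reproduced by the others, and exchangeability gives the bound $D/(J+1)$. In general, write $Q'$ as a mixture that gives weight $a$ to $Q$. The number $J'$ of draws from this component is binomial, and $\E[1/(J'+1)]\le1/(a(J+1))$.
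\end{proof}

\begin{lemma}\label{lem:mono}
Let $H_1,\dots,H_k$ be independent random functions from a countable subset of $\mathbb R$ to $[0,1]$, all nondecreasing or all nonincreasing. Then $\E\sup_t|\sum_i(H_i(t)-\E H_i(t))|^2\le16k$.
\end{lemma}
\begin{proof}
Take independent uniform variables $V_i$ and random signs $\epsilon_i$. Jensen's inequality and symmetrization bound the expectation by $4\,\E\sup_t|\sum_i\epsilon_i\one\{V_i\le H_i(t)\}|^2$. The index sets $\{i:V_i\le H_i(t)\}$ form a chain. Given these sets, the sums are partial sums of one random walk, so Doob's inequality bounds the last expectation by $4k$.
\end{proof}

\begin{lemma}\label{lem:quant}
Let $1\le\Gamma'\le\Gamma$, $\gamma=\Gamma/(1+\Gamma)$ and $\gamma'=\Gamma'/(1+\Gamma')$. Let $W\sim G$ on $[0,1]$, with $\operatorname{Leb}\{|G-\gamma|\le v\}\le\kappa v$ for all $v>0$. Let $\hat G$ be right-continuous, with $\hat G(1)=1$ and $\sup|\hat G-G|\le u$. Then $q=\inf\{y\in[0,1]:\hat G(y)\ge\gamma'\}$ satisfies
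\[
\E\,\ell_{\Gamma'}(W-q)\le\textstyle\int\psi_\Gamma(G)+5\kappa\Gamma^2u^2 .
\]
\end{lemma}
\begin{proof}
Consider the excess of the integrand in \eqref{eq:loss}, taken at $\Gamma'$, over $\psi_\Gamma(G)$. It suffices to show that the excess is at most $\Gamma u$, and is positive only where $|G-\gamma|\le5\Gamma u$.

For $y<q$, we have $G<\gamma+u$, and the excess is at most $(\Gamma-1/\Gamma)(G-\gamma)_+$. Both claims follow. For $y\ge q$, we have $G\ge\gamma'-u$. A positive excess requires $G\le\gamma$, and it then equals
\[
(\Gamma'-1/\Gamma')(\gamma'-G)-(1/\Gamma'-1/\Gamma)G\le\Gamma u-(\gamma-\gamma')G .
\]
If $u\le1/4$, then $G\ge1/4$. Positivity thus forces $\gamma-\gamma'\le4\Gamma u$, and so $\gamma-G\le5\Gamma u$. If $u>1/4$, this last inequality is trivial.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}(ii)}\label{ap:cons}
Fix $1\le\Gamma<\Gs$. By \eqref{eq:dual} and continuity in $q$, there are a sign, a rational $q$ and $\varepsilon>0$ such that $E=\{x:\Delta_\Gamma(x;q)\ge\varepsilon\}$ has positive trial probability. Let $Q_l$ denote $\Pos_X$ conditioned on the cell of the $l$th partition that contains $x$. For $\Pos_X$-almost every $x$,
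\[
\textstyle\int|f-f(x)|\,dQ_l\to0\qquad\text{for }f\in\{\one_E,e,w\}.
\]
This follows from martingale convergence applied to $|f-a|$ for rational $a$. Choose such an $x\in E$ with $w(x)>0$. Then $Q_l(E)\to1$. Also, the covariate laws of trial units, treated donors and control donors in the cell approach $Q_l$ in total variation.

By Lemma~\ref{lem:rep} with $J=12D$, a matched set in this cell is retained with probability at least $3/4-o(1)$ as $l\to\infty$. Given retention, its anchor therefore lies in $E$ with probability $1-o(1)$. For $\Gamma'\in[1,\Gamma]$, we have $\Delta_{\Gamma'}\ge\Delta_\Gamma\ge-1-\Gamma$. By Lemma~\ref{lem:score}, the mean score of a retained set is then at least $\varepsilon-o(1)$, uniformly in $\Gamma'$. Fix $l$ such that this mean exceeds $D(2+\Gamma)r+\varepsilon/2$, where $r$ is the diameter of the cell.

Given the list lengths, the matched sets are i.i.d., and their number tends to infinity with $n$ and $N$. Each score is a linear combination of three bounded variables that do not depend on $\Gamma'$, with coefficients $1$, $\Gamma'-1$ and $1-1/\Gamma'$. The law of large numbers thus holds uniformly over $\Gamma'\in[1,\Gamma]$. With probability tending to one, \eqref{eq:crit} holds at all these values. \qed

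\subsection{Proof of Theorem~\ref{thm:power}}\label{ap:power}
Below, $c',C'>0$ denote constants that depend on the same parameters as $C$, but not on the choice of $C$. We take $C$ large. Since $\delta\le2$, we then have $N\ge4$, so each fold has at least $N/8$ units. A binomial variable $V$ with mean $\mu>0$ satisfies
\begin{equation}\label{eq:bin}
\PP(V\le\mu/2)\le4/\mu,\qquad\PP(V>\mu/2)\ge\min(1,\mu)/8,
\end{equation}
by the Chebyshev and Paley--Zygmund inequalities. ``Mass'' refers to $\Pos_X$.

\paragraph{The probe} Use the positive sign and a partition of $A$ into $K=K(r)$ cells of diameter at most $r$. Also partition $A$ into at most $K'=K(\sqrt r)$ \emph{blocks} of diameter at most $3\sqrt r$. In case (i), take $J=1$ and let the blocks be unions of cells. This is possible by the triangle inequality: assign each cell to a set that it meets in a partition of diameter $\sqrt r$. In case (ii), put $\varepsilon=\beta/240$ and $J=\lceil D/(\eta^2\varepsilon)\rceil$.

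In each block and each arm, divide the pilot units into consecutive groups of size $J$. A point $x$ is eligible if, in each arm, at least $1/r$ groups in its block reproduce it. Let $\hat G_t(y\mid x)$ be the average of $\sum_i\lambda_i\one\{W_i\le y\}$ over these groups in arm $t$, and set
\[
q_t(x,\Gamma')=\inf\{y\in[0,1]:\hat G_t(y\mid x)\ge\Gamma'/(1+\Gamma')\}.
\]
If an optimal constant $q$ is known, use it instead and make all points eligible. In either case, the retained sets are $\mathcal G$-measurable.

Put $M_\star=pn\min\{1,pN/K\}^3$ in case (i) and $M_\star=pn$ in case (ii). We first show that
\begin{equation}\label{eq:count}
\PP(M\ge c'M_\star)\ge1-\beta/2 .
\end{equation}

\paragraph{Proof of \eqref{eq:count} in case (i)} The blocks of mass at least $p/(2K')$ have total mass at least $p/2$. In such a block, each pilot arm has expected size at least $\eta pN/(16K')\ge\eta C/(16r)$. By \eqref{eq:bin}, the block is ineligible with probability at most $128/(\eta C)$. By Markov's inequality, the eligible mass is at least $p/4$ with probability at least $1-\beta/4$. Condition on such a pilot fold.

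In an eligible cell of mass $a$, the four list lengths are independent binomials. The trial list has mean at least $\eta na$, and the others have means at least $\eta Na/8$. If all four exceed half their means, the cell yields at least $\max(1,\eta na/16)$ sets. By \eqref{eq:bin}, its expected yield is at least
\[
c'\max(1,na)\min(1,na)\min(1,Na)^3=c'na\min(1,Na)^3 .
\]
The eligible cells with $a\ge p/(8K)$ have total mass at least $p/8$. Hence $\E M\ge c'M_\star$.

Let $M^{(i)}$ be the count with observation $i$ deleted. Then $M-M^{(i)}\in\{0,1\}$, and it equals one only if $i$ belongs to a shortest list of an eligible cell. At most $4M$ observations do so. The Efron--Stein inequality gives $\operatorname{Var}M\le\sum_i\E(M-M^{(i)})^2\le4\,\E M$. Since $M_\star\ge C(\log2)/4$, Chebyshev's inequality proves \eqref{eq:count}.

\paragraph{Proof of \eqref{eq:count} in case (ii)} Consider the first $n_0=\lfloor\eta\varepsilon n/(32J)\rfloor$ units of the anchor fold. For large $C$, we have $n_0\varepsilon p\ge K$. Take one of these units and condition on its lying in $A$. We bound the probabilities of the events that can prevent it from anchoring a retained set.
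\begin{itemize}
\item Its cell has mass below $\varepsilon p/K$, or its block has mass below $\varepsilon p/K'$. This has probability at most $2\varepsilon$.
\item Its cell has mass $a\ge\varepsilon p/K$, but it is not matched. Its position in the anchor list has mean at most $1+n_0a\le2n_0a$, so it exceeds $2n_0a/\varepsilon$ with probability at most $\varepsilon$. Each other list has mean length at least $\eta na/8\ge4Jn_0a/\varepsilon$. By \eqref{eq:bin}, this event has probability at most $4\varepsilon$.
\item It is matched, but some group fails to reproduce it. Within any subset of $A$, the covariate law of each type of unit dominates $\eta^2$ times that of the anchor. Conditioning on list membership, Lemma~\ref{lem:rep} bounds the probability by $3\varepsilon$.
\item Its block has mass at least $\varepsilon p/K'$, but it is ineligible. Each pilot arm of the block has expected size at least $\eta\varepsilon C/(8r)$. By \eqref{eq:bin}, the arm has fewer than $2/r$ groups with probability at most $\varepsilon$. By Lemma~\ref{lem:rep} and Markov's inequality, more than half of its groups fail with probability at most $2\varepsilon$. The two arms together contribute at most $6\varepsilon$.
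\end{itemize}
Thus the expected number of these $n_0$ units that lie in $A$ and are lost is at most $15\varepsilon n_0p$. This number exceeds $n_0p/4$ with probability at most $60\varepsilon=\beta/4$. By \eqref{eq:bin}, at least $n_0p/2$ of the units lie in $A$ with probability at least $1-\beta/4$. This proves \eqref{eq:count}.

\paragraph{The average score} At a retained anchor $x$, let $u=\max_t\sup_y|\hat G_t(y\mid x)-G_t(y\mid x)|$. Given $\mathcal G$, the bias of $\hat G_t$ is at most $3D\sqrt r$, by Assumption~\ref{a6} and \eqref{eq:interp}, passing to left limits for $t=0$. Separating positive and negative weights writes each group's contribution as a difference of two monotone functions with values in $[0,D]$. There are at least $1/r$ groups, so Lemma~\ref{lem:mono} gives $\E[u^2\mid\mathcal G]\le C'r$.

Let $\overline{u^2}$ be the average of $u^2$ over the retained anchors. Let $\Gamma'$ range over $\Gamma$ and the rationals in $[1,\Gamma]$. Assumption~\ref{a6} ensures that Lemma~\ref{lem:quant} applies to both $G_0$ and $G_1$. Together with Lemma~\ref{lem:score} and \eqref{eq:alt}, it gives
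\[
\inf_{\Gamma'}\E[\bar Z_{\Gamma'}\mid\mathcal H]\ge\delta-D(2+\Gamma)r-5\kappa\Gamma^2\,\overline{u^2}.
\]
With an optimal constant $q$, the same bound holds without the last term, since $\Delta_{\Gamma'}(x;q)\ge\Delta_\Gamma(x;q)\ge\delta$.

The thresholds are nondecreasing in $\Gamma'$, so $(W_i-q_t)_+$ and $(q_t-W_i)_+$ are monotone in $\Gamma'$. Separate the weights by sign again. Each score becomes a bounded term that does not depend on $\Gamma'$, plus four bounded monotone terms with coefficients $\pm(\Gamma'-1)$ and $\pm(1-1/\Gamma')$. Lemma~\ref{lem:mono} yields
\[
\E\Big[\sup_{\Gamma'}\big|\bar Z_{\Gamma'}-\E[\bar Z_{\Gamma'}\mid\mathcal H]\big|^2\ \Big|\ \mathcal H\Big]\le C'/M .
\]
Apply Markov's inequality to this supremum and to $\overline{u^2}$. Given $\mathcal G$, with probability at least $1-\beta/2$,
\[
\inf_{\Gamma'}\bar Z_{\Gamma'}\ge\delta-C'(r+M^{-1/2}).
\]
On the event in \eqref{eq:count}, we have $r\le\delta/C$ and $\log(2/\omega)/M\le\delta^2/(c'C)$. For large $C$, inequality \eqref{eq:crit} therefore holds at every $\Gamma'$. \qed

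\subsection{Proof of Theorem~\ref{thm:imp}}\label{ap:imp}
We describe each covariate value by a trial intensity $b\in[1,2]$ and a vector $\theta=(a_0,a_1,v_0,v_1)\in[1,2]^2\times[-1,1]^2$. Here $a_0,a_1$ are the intensities of the observational arms, and $v_0,v_1$ perturb their outcomes. The upper sensitivity bound will be proportional to
\[
\sigma(\theta)=\frac{(a_0+a_1/\Gamma)(a_0v_1-a_1v_0)}{a_0a_1(a_0+a_1)},\qquad|\sigma|\le2 .
\]
Because $\Gamma>1$, this fraction is in lowest terms. Its cubic denominator is the source of the exponent three.

\begin{lemma}\label{lem:mm}
There are $g\in(0,1]$ and laws $\nu_0,\nu_1$ of $(b,\theta)$, depending only on $\Gamma$, such that:

(a) $\theta$ has the same law under $\nu_0$ and $\nu_1$, and so does $(b,a_0,a_1)$;

(b) $\E_{\nu_0}[b^i\sigma^lR(\theta)]=\E_{\nu_1}[b^i(\sigma+g)^lR(\theta)]$ whenever $0\le l\le i\le3$ and $R$ is a polynomial of degree at most $3-i$.
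\end{lemma}
\begin{proof}
Let $\nu_1$ be uniform, and let $\E$ refer to $\nu_1$. Fix $i\in\{1,2,3\}$. List the functions $\sigma^lR$ with $0\le l\le i$ and $R$ a monomial of degree at most $3-i$. Omit those with $l=0$ in which $R$ involves neither $v_0$ nor $v_1$.

We claim that the centered functions $f-\E[f\mid a_0,a_1]$, for $f$ in the list, are linearly independent. A linear relation among them says that $\sum_l\sigma^lR_l$ is a function of $(a_0,a_1)$, where $\deg R_l\le2$ and $R_0$ vanishes at $v_0=v_1=0$. Setting $v_0=v_1=0$ shows that this function is zero. Suppose that the largest $l$ with $R_l\ne0$ is positive. Clearing denominators shows that $a_0a_1(a_0+a_1)$ divides $R_l$ times the $l$th power of the numerator of $\sigma$. By coprimality it divides $R_l$, which contradicts $\deg R_l\le2$. Hence all $R_l$ vanish, proving the claim.

The Gram matrix of the centered functions is thus invertible. Their span contains a function $h_i$ with
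\[
\E[h_i\sigma^lR]=\E\big[((\sigma+g)^l-\sigma^l)R\big]
\]
for every member of the list. For the omitted functions, both sides are zero. Moreover, $\E[h_i\mid a_0,a_1]=0$ and $\|h_i\|_\infty=O(g)$.

Choose polynomials $\chi_i$ with $\E[\chi_i(b)b^j]=\one\{i=j\}\,\E b^i$ for $0\le j\le3$. For small $g$, the function $1+\sum_{i=1}^3\chi_i(b)h_i(\theta)$ is a probability density with respect to $\nu_1$. Let it define $\nu_0$. Property (a) follows from $\E\chi_i=0$ and $\E[h_i\mid a_0,a_1]=0$, and it gives (b) for $i=0$. For $i\ge1$, the left side of (b) is $\E b^i\cdot\E[(1+h_i)\sigma^lR]$, which equals the right side.
\end{proof}

\paragraph{The models} Put $\bar m=1/(4(1+\Gamma))$ and $\zeta=\delta/g$. Take $c$ so small that $\zeta\le\bar m/(6\Gamma)$ and $3\zeta\le\delta/c$. Under hypothesis $j\in\{0,1\}$, draw $(b,\theta)\sim\nu_j$ independently at each of the $K$ points. Give the points trial masses proportional to $b$ and observational masses proportional to $a_0+a_1$. Use binary outcomes with
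\[
e=\frac{a_1}{a_0+a_1},\qquad\Gamma m_1=\bar m+\zeta\frac{v_1}{a_1},\qquad m_0=\bar m+\zeta\frac{v_0}{a_0},\qquad\tau=\zeta(\sigma+jg).
\]
In the trial, the outcome mean is $1/2+\tau$ under treatment and $1/2$ under control. We have $|\tau|\le3\zeta\le1/4$ and $\bar m/(2\Gamma)\le m_t\le1/(2(1+\Gamma))$.

Regularity is preserved by adding constants and by scaling down. Since the points are free, $\tau$, $m_0$ and $m_1$ extend to regular functions that obey the same bounds. Also, $e\in[1/3,2/3]$ and $w\in[1/4,4]$. Hence Assumptions~\ref{a3}--\ref{a6} hold. At each of the $K$ points,
\[
\mu^+_\Gamma=m_1-m_0+(1-e)(\Gamma-1)m_1+e(1-1/\Gamma)m_0=(1-e+e/\Gamma)(\Gamma m_1-m_0)=\zeta\sigma .
\]
Thus $\tau=\mu^+_\Gamma+j\delta$. For $j=0$, Lemma~\ref{lem:sharp} gives a model that satisfies $H_0(\Gamma)$. For $j=1$, it gives a model that satisfies $H_0(\Gamma+1)$, because $\mu^+_{\Gamma+1}-\mu^+_\Gamma\ge(1-e)m_1\ge\bar m/(6\Gamma)\ge\delta$. Both belong to the class in the theorem.

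\paragraph{The case $K\le N$} Instead of drawing the parameters, take $b=1$ and $\theta=(1,1,0,0)$ everywhere. The observational laws then coincide, and the laws of one trial observation have $\chi^2$ divergence at most $4\delta^2$. Since $n\delta^2\le c$, the two samples are within total variation $\varepsilon$ for small $c$.

\paragraph{The case $K>N$} We pass to Poisson sampling. Put $B=32/\varepsilon$. At each point, observe eight independent Poisson counts $V_i$, one for each study, treatment and outcome, with means $\Lambda_iz_i$. Here $\Lambda_i=Bn/K$ for the four trial counts, $\Lambda_i=BN/K$ for the others, and
\[
z=\Big(\pi b(\tfrac12+\tau),\ \pi b(\tfrac12-\tau),\ \tfrac{(1-\pi)b}2,\ \tfrac{(1-\pi)b}2,\ a_1m_1,\ a_1(1-m_1),\ a_0m_0,\ a_0(1-m_0)\Big).
\]
All $z_i$ lie in $[z_*,2]$ for some $z_*=z_*(\Gamma,\pi)>0$. Let $P_j$ be the law of the eight counts, averaged over $\nu_j$.

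Given the parameters, the counts at the $K$ points are equivalent to i.i.d.\ samples from the model. The sample sizes are Poisson, with means at least $Bn$ and $BN$. By \eqref{eq:bin}, they reach $n$ and $N$ except with probability at most $8/B=\varepsilon/4$. Apply the given test to random subsamples of sizes $n$ and $N$, and accept if there are too few observations. This shows that the average power of the test over the alternatives is at most
\begin{equation}\label{eq:tv}
\alpha+\varepsilon/4+\operatorname{TV}(P_0^{\otimes K},P_1^{\otimes K}).
\end{equation}

For a multi-index $k\in\mathbb N_0^8$, let $d_k$ be the difference between the expectations of $\prod_i(z_i-z_*)^{k_i}$ under the two hypotheses. The trial coordinates are fixed linear functions of $b$ and $b(\sigma+jg)$. The other coordinates are fixed linear functions of $\theta$. Lemma~\ref{lem:mm} now gives three facts.
\begin{itemize}
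\item By (b), $d_k=0$ if $|k|\le3$.
\item By (a), $d_k=0$ if $k$ involves no trial coordinate.
\item For every $k$, $|d_k|\le6\zeta\,4^{|k|}$. Indeed, setting $\zeta=0$ moves each $z_i$ by at most $6\zeta$, and so moves the product by at most $6\zeta|k|2^{|k|-1}$. The product then depends only on $(b,a_0,a_1)$, which has the same law under both hypotheses.
\end{itemize}

Let $P_*$ be the product of Poisson laws with means $\Lambda_iz_*$. The likelihood ratio of $z$ with respect to $P_*$ satisfies
\[
L_z=\prod_i\exp\{-\Lambda_i(z_i-z_*)\}(z_i/z_*)^{V_i}\ge\exp(-16B),\qquad
\E_*[L_zL_{z'}]=\exp\Big\{\sum_i\frac{\Lambda_i}{z_*}(z_i-z_*)(z_i'-z_*)\Big\}.
\]
Put $\bar L_j=dP_j/dP_*$. Expanding the last exponential gives
\[
\chi^2(P_1\|P_0)\le\exp(16B)\,\E_*(\bar L_1-\bar L_0)^2=\exp(16B)\sum_kd_k^2\prod_i\frac{(\Lambda_i/z_*)^{k_i}}{k_i!}.
\]
Every nonzero term has $|k|\ge4$ and involves a trial coordinate. Since $n\le N<K$, it satisfies $\prod_i\Lambda_i^{k_i}\le B^{|k|}nN^3/K^4$. Summing the series,
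\[
K\chi^2(P_1\|P_0)\le36\exp(16B+128B/z_*)\,\zeta^2\,\frac{nN^3}{K^3}\le C''c,
\]
where $C''$ depends only on $(\Gamma,\pi,\varepsilon)$. Hence $\chi^2(P_1^{\otimes K}\|P_0^{\otimes K})\le\exp(C''c)-1$. For small $c$, the total variation in \eqref{eq:tv} is at most $\varepsilon/2$. \qed

\subsection{Proof of Corollary~\ref{cor}}
\paragraph{Proof of (i)} For the lower bound, take $\varepsilon<1-\alpha-\beta$ and $\delta=c_1\delta_\star$. Use $K\asymp\delta^{-d/s}$ free points. Then
\[
\delta^2n\min\{1,N/K\}^3\lesssim\min\{\delta^2n,\ \delta^{2+3d/s}nN^3\}\le c_1^2
\]
for $c_1\le1$, so Theorem~\ref{thm:imp} applies when $c_1$ is small.

For the upper bound, take $r=C_1\delta_\star$ and $\delta=C_2r$ with large constants $C_1,C_2$. If $r>1$, then $\delta>2$ and there are no alternatives. Otherwise, $K(r)\lesssim r^{-d/s}$ and $K(\sqrt r)/r\lesssim r^{-1-d/(2s)}$.

If $s\ge d/2$, both quantities are at most a constant times $r^{-2}\le n/C_1^2$, and Theorem~\ref{thm:power}(ii) applies. If $s\le1$ and $s<d/2$, the condition in Theorem~\ref{thm:power}(i) follows from $\delta_\star^2n\ge1$ and $\delta_\star^{2+3d/s}nN^3\ge1$. Further, $n\le N$ gives $\delta_\star\ge N^{-4s/(2s+3d)}$, so
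\[
\delta_\star^{-1-d/(2s)}\le N^{(4s+2d)/(2s+3d)}\le N .
\]
Thus \eqref{eq:pilot} holds for large $C_1$.

\paragraph{Proof of (ii)} The $K$ strata are $1$-free, so Theorem~\ref{thm:imp} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:power}(i) with singleton cells, thresholds $(q_0,q_1)=(1,0)$ and $r=\delta/C$. \qed

\end{document}
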